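\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which Memory Decisions Can Be Learned and Certified\\Before Source Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
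\maketitle

\begin{abstract}
A memory system must decide on a hidden state from reports of unknown
reliability. For a state with weak persistence $\ell$, \citet{singh} exhibited a
symmetric two-state hidden Markov family in which learning and certifying a
decision take order $\ell^{-2}$ records, while calibrating the source takes
order $\ell^{-4}$. We determine when this separation occurs, for any number of
states and for arbitrary emissions containing one informative source. At each
model, a finite-dimensional convex program gives the number of records needed
to certify a policy revision. The answer is sharp up to constants whenever the
distribution of a single report allows the revision to be harmful by a fixed
amount. On finite report spaces, we find the exact tolerance at which
certification, policy improvement, Bayes learning and calibration change from
quadratic to quartic cost. We also obtain minimax rates that are sharp in sample
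size, persistence, alphabet size and confidence. They give a necessary and
sufficient condition on prior knowledge for quadratic Bayes learning. In the
original example, quadratic certification survives when the states are no longer
known to be balanced, but accurate learning becomes quartic.
\end{abstract}

\section{Introduction}
A memory policy predicts the current state of an entity from recent reports.
Clean labels are unavailable, so later reports must serve both to train a new
policy and to show that it beats the deployed one. The evidence they provide is
weak when the state has little persistence.

\citet{singh} compared three tasks in this setting: decision learning, revision
certification and source calibration. Theorem~1 of that paper gives sample
complexities $\ell^{-2}$, $\ell^{-2}$ and $\ell^{-4}$ on a family of hidden
Markov models (HMMs) indexed by one sign and one scale. The family has two
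balanced states, eight report symbols and complementary emissions, and
certification concerns one specified comparison. Theorem~2 there extends the
learning rate to a larger symmetric class. The quartic cost of two-state
parameter estimation is due to \citet{agn23}. These results leave open which
models and which revisions admit the quadratic rate.

We answer this question by separating the joint law of the state and one source
from all other parameters. We call this law the anchor table. Policy gains and
positivity constraints are linear in the table, with coefficients that can be
estimated at quadratic cost. The table itself can vary while the law of a record
moves only by order $\ell^2$. Each task therefore reduces to convex geometry on
a set of tables.

The paper makes four contributions.
\begin{enumerate}
\item We determine the cost of certification at each individual model, with
constants independent of the report space (Theorem~\ref{thm:pointwise}). Every
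exponent between two and four occurs, even for gains bounded away from zero.
\item We locate the exact boundary between quadratic and quartic cost for four
tasks (Theorem~\ref{thm:threshold}). In particular, we characterize the
incumbents that can be improved at quadratic cost.
\item We prove matching minimax bounds under general convex prior knowledge
about the source (Theorem~\ref{thm:minimax}). Bayes learning is quadratic at
every tolerance if and only if one modulus vanishes.
\item We construct a finite-sample certificate that attains the certification
rates and is valid for every transition matrix (Proposition~\ref{prop:certificate}).
\end{enumerate}
Sections~\ref{sec:model}--\ref{sec:certificate} give the model and the results.
Earlier work and limitations follow, and the appendices contain the proofs.

\section{Memory Decisions and the Anchor Contract}\label{sec:model}
Let $Z_t$ be a stationary Markov chain on $[K]=\{1,\ldots,K\}$, where $K\geq2$.
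Reports $X_t$ take values in a measurable space $\cX$. They are independent given
the chain, and the law of $X_t$ depends only on $Z_t$. A known function
$Y_t=y(X_t)\in[K]$ is the anchor source. Fix $m\geq2$ and write
$H=(X_1,\ldots,X_m)$. The data are $n$ independent and identically distributed
(iid) records $O=(H,Y_{m+1})$.

A policy $g$ maps histories to probability vectors on $[K]$. Its accuracy is
$A(g)=\E[g_{Z_m}(H)]$ and its regret is $\Reg(g)=\sup_hA(h)-A(g)$. The gain of
a candidate $g$ over an incumbent $b$ is $\Delta=A(g)-A(b)$. We write $|\cdot|$
and $\ip\cdot\cdot$ for the Euclidean norm and inner product of vectors and
matrices. Coordinate vectors are $e_k$, and $x_\pm=\max(\pm x,0)$ acts entrywise.

\subsection{Prior Knowledge}
The anchor table is $J_{ky}=\Prob(Z_t=k,Y_t=y)$. Its marginals are $\pi=J\one$ and
$q=J^\top\one$. Prior knowledge is a compact convex set $\cJ$ of tables, called
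the contract. Its slice at $q$ is $\cJ_q=\{J'\in\cJ:J'^\top\one=q\}$. We assume
that some $\kappa\in(0,1)$ satisfies the following conditions for all
$J,J'\in\cJ$, with anchor marginals $q,q'$.
\begin{enumerate}
\item[(C1)] Every entry and every singular value of $J$ is at least $\kappa$.
\item[(C2)] $|J'-\Sigma J|\geq\kappa$ for every permutation matrix $\Sigma\ne I$.
\item[(C3)] The slice $\cJ_q$ contains a table within $|q-q'|/\kappa$ of $J'$.
\end{enumerate}
The first condition makes the anchor noisy but informative. The second fixes the
state labels. The third holds for every polytope, for some $\kappa$, by the error
bound of \citet{hoffman}. One admissible contract consists of all tables with
entries at least $\kappa_0>0$ and $J_{yy}\geq\sum_{k\ne y}J_{ky}+\kappa_0$ for
every $y$.

Let $\cH$ contain all models with $J\in\cJ$. Put
\begin{equation*}
 M=\E[e_{Y_m}e_{Y_{m+1}}^\top],\qquad S=M-qq^\top .
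\end{equation*}
The class $\cH_\ell\subset\cH$ requires the $K-1$ largest singular values of $S$
to lie in $[\kappa\ell,\ell]$. Throughout, $\ell\leq\ell_0$. The positive
constants $\ell_0,c,C$, and those implicit in $\asymp$, depend only on
$(K,m,\kappa)$ unless stated otherwise.

For binary labels $z,y\in\{-1,1\}$ we use the tables
\begin{equation}\label{eq:binary}
 J_{zy}=(1+\mu z+azy)/4 .
\end{equation}
Both HMM classes of \citet{singh} lie in $\cH_\ell$ with $K=m=2$, $\kappa=1/72$
and the contract $\mu=0$, $a\in[1/4,4/5]$.

\subsection{Validity and Sample Complexity}
Fix $\alpha\leq1/4$ and write $L=\log(1/\alpha)$. A procedure either returns an
answer or declines. It is valid if, under every model in $\cH$, it returns a
wrong answer with probability at most $\alpha$. The pointwise complexity
$n^*(\theta)$ is the least $n$ for which some valid procedure answers with
probability at least $1-\alpha$ at the model $\theta$. For certification, the
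only answer is ``$\Delta>0$''. All our lower bounds remain true if validity is
required only on $\cH_\ell$ and the whole report $X_{m+1}$ is revealed.

\subsection{What the Next Anchor Reveals}
Let $\nu$ be the law of $X_t$, let $\|\cdot\|$ be the $L^2(\nu)$ norm, and let
$p(x)=\E[e_{Z_t}\mid X_t=x]$. Write the transition probabilities as
$\pi_k(1+B_{jk})$. With respect to counting measure and $\nu$, a stretch of $r$
states and reports has density
\begin{equation}\label{eq:density}
 \prod_{t=1}^r p_{z_t}(x_t)\prod_{t=1}^{r-1}(1+B_{z_tz_{t+1}}).
\end{equation}
Hence $M=J^\top(\one\one^\top+B)J$ and $B=J^{-\top}SJ^{-1}$. A model is thus a
triple $\theta=(\nu,p,S)$.

Let $\cP$ contain all maps $p'$ from $\cX$ to probability vectors whose table
$\int p'e_y^\top d\nu$ lies in $\cJ$. If $\theta\in\cH_\ell$ and $p'\in\cP$, then
$(\nu,p',S)$ is also a model in $\cH_\ell$. Indeed, the new $B$ has entries of
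order $\ell$. It annihilates the new $\pi$ on both sides because $S$ has zero row
and column sums.

For a bounded vector function $f$ of the history, define
\begin{equation*}
 w=J^{-1}p,\qquad W_f=\E[f(H)e_{Z_m}^\top]J^{-\top},\qquad
 N_f=\E[f(H)e_{Y_{m+1}}^\top].
\end{equation*}
Equation~\eqref{eq:density} gives
$\E[e_{Y_{m+1}}^\top\mid Z_m,H]=e_{Z_m}^\top J^{-\top}M$. Consequently,
\begin{equation}\label{eq:bridge}
 N_f=W_fM,\qquad \E[e_{Y_{m+1}}\mid X_m]=M^\top w(X_m),\qquad
 \Delta=\ip J{W_{g-b}}.
\end{equation}
Both $w$ and $W_f$ can therefore be recovered by one inversion of $M$, without
knowing $J$. We also have $q^\top w=1$ and $\int we_y^\top d\nu=I$.

A superscript $0$ denotes a quantity computed with $B=0$. Thus the gain of
$g$ over $b$ under independent states and posterior map $p'$ is
$\Delta^0_{p'}=\int(g-b)^\top p'(x_m)\,d\nu^m$. This expression is linear in $p'$.

\section{The Pointwise Cost of Certification}\label{sec:pointwise}
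Suppose that a rival table $J'\in\cJ_q$ is proposed in place of $J$. It implies
the posterior $J'w$, which may have negative entries. Define its violation and
its implied gain by
\begin{equation*}
 v(J')=\|(J'w)_-\|,\qquad \Delta(J')=\ip{J'}{W_{g-b}}.
\end{equation*}
The information for the revision is the value of the convex program
\begin{equation}\label{eq:information}
 \cI=\min_{J'\in\cJ_q}\Bigl\{\ell^4|J'-J|^2+\ell^2v(J')^2+\ell^2\Delta(J')_+^2\Bigr\}.
\end{equation}
The three terms are the costs of changing the table, repairing the posterior and
removing the remaining gain. We call the revision $\gamma$-contestable if
$\Delta^0_{p^-}\leq-\gamma<0$ for some $p^-\in\cP$. This means that the
distribution of a single report does not rule out a loss of size $\gamma$.

\begin{theorem}[Pointwise certification complexity]\label{thm:pointwise}
Let $\theta\in\cH_\ell$, and let $g,b$ be any policies with $\Delta>0$.
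\begin{enumerate}
\item[(a)] On every report space, $n^*(\theta)\leq CL/\cI$. If $\cX$ is finite,
one valid test, which depends on neither $\theta$ nor $\ell$, has power at least
$1-\alpha$ whenever $n\geq C(|\cX|+L)/\cI$.
\item[(b)] If the revision is $\gamma$-contestable and $\ell\leq c\gamma$, then
$n^*(\theta)\geq c\gamma^2L/\cI$.
\end{enumerate}
In particular, if the hypotheses of (b) hold and $\Delta\geq\gamma$, then, with
constants depending also on $\gamma$,
\begin{equation}\label{eq:simple}
 n^*(\theta)\asymp\frac{L}{\ell^4+\ell^2\rho^2},\qquad
 \rho=\min_{J'\in\cJ_q}\{v(J')+\Delta(J')_+\}.
\end{equation}
\end{theorem}

Appendix~\ref{app:pointwise} contains the proof. The bounds are uniform, so the
emissions, policies and gain may all vary with $\ell$. The emission laws need not
have a common support.

A condition such as contestability is necessary. Suppose that $\cX$ is finite,
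that $\nu$ and the policies are fixed, and that $\Delta^0_{p'}>0$ for all
$p'\in\cP$. By compactness, the record laws with nonpositive gain stay away from
the product law $\nu^m\otimes q$. Then $O(L)$ records suffice as $\ell\to0$.

\section{Thresholds between Quadratic and Quartic Cost}\label{sec:threshold}
In this section $\cX$ is finite and $(\nu,p)$ is fixed. The compatible tables form
the convex set
\begin{equation*}
 \cF=\{J'\in\cJ_q: J'w\geq0\ \ \nu\text{-almost everywhere}\}.
\end{equation*}
Identifying $J'$ with $J'w$ gives $\{p\}\subset\cF\subset\cP$.
Table~\ref{tab:tasks} lists four tasks. An answer is correct if its loss is below
a tolerance $\tau$, so ordinary certification has $\tau=0$. For
$\mathcal S\subset\cP$, define
\begin{equation*}
 V(\mathcal S)=\min_{\text{answers}}\ \max_{p'\in\mathcal S}\ \mathrm{loss}^0_{p'}(\text{answer}).
\end{equation*}

\begin{table}[t]
\centering\small
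\begin{tabular}{llll}
\toprule
Task & Answers & Loss & Threshold $V(\cF)$\\
\midrule
Certification & The fixed candidate $g$ & $A(b)-A(g)$ & $-\min_{\cF}\Delta^0$\\
Improvement & Any policy $g$ & $A(b)-A(g)$ & $-\min_{\cF}\Reg^0(b)$\\
Bayes learning & Any policy $g$ & $\Reg(g)$ & $\min_g\max_{\cF}\Reg^0(g)$\\
Calibration & Any table $\tilde J$ & $|\tilde J-J|$ & Circumradius of $\cF$\\
\bottomrule
\end{tabular}
\caption{Tasks and the tolerances at which their cost changes.}
\label{tab:tasks}
\end{table}

\begin{theorem}[Exact task thresholds]\label{thm:threshold}
Fix a task in Table~\ref{tab:tasks} and $\tau\in[-1,1]$. Let
$\theta_\ell=(\nu,p,S_\ell)\in\cH_\ell$. For all sufficiently small $\ell$ and $\alpha$,
\begin{equation*}
 n^*(\theta_\ell)=\begin{cases}
 \Theta(L\ell^{-2}),&V(\cF)<\tau<V(\cP),\\
 \Theta(L\ell^{-4}),&V(\{p\})<\tau<V(\cF).
 \end{cases}
\end{equation*}
The constants may depend on $(\nu,p,\cJ)$, the task and $\tau$. In each line the
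upper bound uses only the left inequality and the lower bound only the right one.
One model-independent procedure attains both upper bounds. For certification and
improvement, every $\alpha\leq1/4$ is allowed.
\end{theorem}

Appendix~\ref{app:threshold} proves the theorem. It follows that an incumbent can
be improved by some fixed positive amount, with a certificate and at quadratic
cost, exactly when $\Reg^0(b)>0$ for every compatible table. This can hold while
Bayes learning is quartic.

\subsection{The Parity Example without Known Balance}\label{sec:example}
Let $\nu$ be uniform on $\{-1,1\}^3$, with anchor $x_1$ and $\chi(x)=x_1x_2x_3$. Take
\begin{equation*}
 \E[Z_t\mid X_t=x]=\eta(x)=\tfrac14x_1+(\tfrac38+\zeta)\chi(x),
 \qquad 0\leq\zeta\leq\tfrac18 .
\end{equation*}
With $\zeta=0$ and state correlation $\ell$, this is the world $s=c=1$ of
\citet{singh}. We enlarge the contract to $|\mu|\leq1/2$ and $a\in[1/4,3/8]$ in
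\eqref{eq:binary}. The states are still balanced, but the procedure does not know
this. Appendix~\ref{app:example} verifies three consequences.
\begin{enumerate}
\item Certifying $\chi(X_m)$ against the current anchor costs $\Theta(L\ell^{-2})$.
\item Certifying $\chi(X_m)$ against the constant policy $+1$ costs
$\Theta(L/(\ell^4+\ell^2\zeta^2))$, although this gain is larger. The choice
$\zeta=\sqrt\ell$ gives a cubic rate, and other powers give every exponent
between two and four.
\item At $\zeta=0$, Bayes learning is quadratic for tolerances in $(1/16,1/4)$ and
quartic for tolerances in $(0,1/16)$. The latter range contains all the tolerances
for which the original theorem gives a quadratic rate under known balance.
\end{enumerate}

\section{Minimax Rates under a General Contract}\label{sec:minimax}
Let $\cX=[K]\times[D]$ with $D\geq3$, and let the anchor be the first coordinate.
Write $R_{\rm learn}$ and $R_{\rm cal}$ for the smallest regret and table error
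that can be guaranteed with probability $1-\alpha$ throughout $\cH_\ell$. Write
$R_{\rm cert}$ for the infimum of $r\geq0$ such that every pair $(g,b)$ has a
valid test with power $1-\alpha$ at all models in $\cH_\ell$ with $\Delta>r$.

Let $\Pi=I-\one\one^\top/K$. Gains depend on the table only through $\Pi J$, and
their signs do not depend on its scale. The relevant modulus is therefore
\begin{equation*}
 \omega(r)=\max\bigl\{\dist(\Pi J',\mathbb R\,\Pi J):
 J,J'\text{ in one slice of }\cJ,\ |J-J'|\leq r\bigr\}.
\end{equation*}
Let $d_\cJ$ be the largest diameter of a slice, and put $r_n=\sqrt{L/(n\ell^4)}$.

\begin{theorem}[Minimax rates for the three tasks]\label{thm:minimax}
For all $n\geq1$, $D\geq3$, $\ell\leq\ell_0$ and $\alpha\leq1/4$,
\begin{align*}
 R_{\rm learn}&\asymp\min\Bigl\{1,\sqrt{\frac{D+L}{n\ell^2}}\Bigr\}+\omega(r_n),\\
 R_{\rm cert}&\asymp\min\Bigl\{1,\sqrt{\frac{L}{n\ell^2}}\Bigr\}+\omega(r_n),
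\end{align*}
and $c\min\{d_\cJ,r_n\}\leq R_{\rm cal}\leq Cr_n$. Hence, for fixed $D$, learning
and certification are quadratic at every fixed tolerance if and only if
$\omega\equiv0$. Otherwise both are quartic at tolerances below $c\,\omega(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. The condition $\omega\equiv0$ says
that the contract determines $\Pi J$ up to scale once $q$ is known. It holds for
every balanced binary contract, since then $\Pi J$ is a multiple of $\Pi$.
Complementary emissions are thus unnecessary. It also holds for $K$ balanced
states with a shared-background anchor, where $J=(\lambda I+\one u^\top)/K$.

Now take \eqref{eq:binary} with $a\in[1/4,3/8]$ and $|\mu|\leq\beta\leq1/2$. The
distance in the definition of $\omega$ equals
$|\mu'a-\mu a'|/(2\sqrt{\mu^2+a^2})$, so $\omega(r)\asymp\min\{\beta,r\}$. The
minimax regret then stays at order $\beta$ throughout
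$(D+L)/(\beta\ell)^2\leq n\leq L/\ell^4$. Even a known imbalance $\mu=\beta>0$
gives $\omega(r)\asymp\beta\min\{1,r\}$ and removes the separation at small
tolerances. Large alphabets can reverse it: if $D\gg L\ell^{-2}$, learning costs
more than calibration.

\section{A Finite-Sample Certificate}\label{sec:certificate}
Three consecutive anchors determine the table. By \eqref{eq:density},
\begin{equation}\label{eq:triple}
 T_y:=\E[\one\{Y_m=y\}e_{Y_{m-1}}e_{Y_{m+1}}^\top]=MG_y(J)M,\qquad
 G_y(J)=J^{-1}\diag(Je_y)J^{-\top}.
\end{equation}
A witness is a function $\Lambda:\cX\to[0,1]^K$ of the current report. It satisfies
$\ip{J'}{W_\Lambda}=\int\Lambda^\top J'w\,d\nu$, which is nonnegative at $J'=J$.

Fix a finite set $\Phi$ of policy differences and a set $\cW$ of witnesses. We
allow two choices. Either $\cW$ is finite and $k_\cW=\log(1+|\cW|)$, or $\cX$ is
finite, $\cW$ contains all witnesses and $k_\cW=|\cX|$. Set
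\begin{equation*}
 \epsilon^2=C_0\,[k_\cW+\log(1+|\Phi|)+L]/n .
\end{equation*}
Let $\hat q,\hat M,\hat T_y,\hat N_f$ and $\|\cdot\|_n$ be empirical versions, and
let $\hat\sigma$ be the smallest singular value of $\hat M$. If $\hat\sigma>0$, put
$\hat W_f=\hat N_f\hat M^{-1}$ and let $\hat J$ minimize
$\max_y|G_y(J')-\hat M^{-1}\hat T_y\hat M^{-1}|$ over $J'\in\cJ$. Let $\hat\cF$
contain the tables $J'\in\cJ$ with
\begin{equation*}
 |J'^\top\one-\hat q|\leq\epsilon,\quad
 |J'-\hat J|\leq\frac{C_1\epsilon}{\hat\sigma^2},\quad
 \ip{J'}{\hat W_\Lambda}\geq-\frac{C_1\epsilon(\|\Lambda\|_n+\epsilon)}{\hat\sigma}
 \ \text{ for all }\Lambda\in\cW .
\end{equation*}
The certificate for a policy difference $\varphi$ is
\begin{equation}\label{eq:certificate}
 \underline\Delta(\varphi)=\min_{J'\in\hat\cF}\ip{J'}{\hat W_\varphi}-C_1\epsilon/\hat\sigma .
\end{equation}
It equals $-\infty$ if $\hat\sigma=0$ or $\hat\cF$ is empty. We accept a revision
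when $\underline\Delta(g-b)>0$.

\begin{proposition}[Coverage and localization]\label{prop:certificate}
For suitable $C_0,C_1$, every model in $\cH$ has an event of probability at least
$1-\alpha$ on which the following hold for all $\varphi$ in the convex hull of $\Phi$.
\begin{enumerate}
\item[(a)] $\underline\Delta(\varphi)\leq\ip J{W_\varphi}$, and $J\in\hat\cF$ whenever
$\hat\sigma>0$.
\item[(b)] If the model lies in $\cH_\ell$ and $\epsilon\leq c\ell$, then
$\hat\sigma\geq c\ell$. Each $J'\in\hat\cF$ is within $C\epsilon$ of a table
$J''\in\cJ_q$ satisfying
\begin{equation}\label{eq:local}
 \ell^2|J''-J|\leq C\epsilon,\qquad
 \ell\ip{J''}{W_\Lambda}\geq-C\epsilon(\|\Lambda\|+\epsilon)\quad(\Lambda\in\cW).
\end{equation}
If $J'$ attains the minimum in \eqref{eq:certificate}, then
$\underline\Delta(\varphi)\geq\ip{J''}{W_\varphi}-C\epsilon/\ell$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:certificate} gives the proof. The witnesses affect power but not
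validity, and the construction does not use $\ell$.

\section{Related Work}
The results draw on weakly dependent HMMs, partial identification and
instance-dependent testing.

\subsection{Rates near Independence}
The closest work is \citet{singh}, from which we take the three tasks, the
future-anchor record and the idea of witnesses. The learning, certification and
calibration rates attained in its first two theorems are instances of the upper
bounds in Theorem~\ref{thm:minimax} with $\omega\equiv0$. For two states,
\citet{agn23,agn25} obtain minimax parameter rates and separate the parameters
visible at first order from those visible at second order.
Lemma~\ref{lem:expansion} follows that idea, and we do not claim the quartic
calibration exponent as new. \citet{pham} study parameter recovery when Gaussian
emissions merge. \citet{gkn} and \citet{kn} study clustering risk, the latter
under slow mixing. To our knowledge, none of these works gives the pointwise rate
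\eqref{eq:information}, the thresholds $V(\cF)$ or the modulus $\omega$.

\subsection{Moment Methods and Partial Identification}
Identities \eqref{eq:bridge} and \eqref{eq:triple} are forms of the moment
equations behind spectral methods \citep{mosselroch,hkz}. \citet{steinhardt} use
three views to estimate risk without labels. The set $\cF$ is a version of the
identified set for finite mixtures described by \citet{henry}, and \citet{singh}
derives a related gain interval for shared-background audits. Minimax regret over
an identified set goes back to work such as \citet{manski}. \citet{cox} studies
how bounds help under weak identification. In our setting the table is identified,
and $\cF$ describes what can be known when $\ell^{-2}\ll n\ll\ell^{-4}$.

\subsection{Pointwise Testing and Policy Improvement}
Our notion of a valid procedure that may decline agrees with that of
\citet{bastani}, who compare optimal and improving policies when outcomes are
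observed. Lower bounds through the nearest alternative are standard
\citep{garivier}, as are moduli of continuity \citep{donoholiu}. The idea of
deriving a test from the optimality conditions of a convex program appears in
\citet{gjn}. Here the null record laws do not form a convex set. Convexity appears
only after passing to the anchor table.

\section{Limitations}
The constants depend on $K$, $m$ and $\kappa$ and have not been optimized. The
rates require all $K-1$ directions of dependence to have comparable strength,
although validity does not. Records are iid, and we do not treat one long
trajectory. The contract must be justified externally.

The two bounds of Theorem~\ref{thm:pointwise} differ by a factor $\gamma^{-2}$, so
they need not match for very sparse revisions. On an infinite report space, the
upper bound uses a witness chosen for the model at which power is measured.
Theorem~\ref{thm:threshold} excludes tolerances equal to a threshold. We make no
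claim about running time and report no experiments.

\section{Conclusion}
Whether a memory decision precedes calibration depends on the anchor tables that
remain compatible with first-order dependence. If one answer is correct with a
margin for all of them, quadratic cost suffices. If every answer fails with a
margin for some compatible table, quartic cost is necessary. For certification,
the program \eqref{eq:information} also gives the cost between these cases.

\section{AI Use Statement}
An AI system developed the results and wrote this paper. The proofs have not been
externally reviewed.

\begin{thebibliography}{99}\small
\bibitem[Abraham et~al.(2023)]{agn23} K.~Abraham, E.~Gassiat and Z.~Naulet.
Fundamental limits for learning hidden Markov model parameters. \emph{IEEE
Transactions on Information Theory}, 2023. arXiv:2106.12936.
\bibitem[Abraham et~al.(2025)]{agn25} K.~Abraham, E.~Gassiat and Z.~Naulet.
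Frontiers to the learning of nonparametric hidden Markov models. \emph{Journal of
Machine Learning Research}, 26, 2025.
\bibitem[Agrawal(2020)]{agrawal} R.~Agrawal. Finite-sample concentration of the
multinomial in relative entropy. \emph{IEEE Transactions on Information Theory},
2020. arXiv:1904.02291.
\bibitem[Bastani et~al.(2026)]{bastani} H.~Bastani, O.~Bastani and S.~Chen. A
hierarchy of policy learning problems. arXiv:2607.03385, 2026.
\bibitem[Cox(2020)]{cox} G.~F. Cox. Weak identification with bounds in a class of
minimum distance models. arXiv:2012.11222, 2020.
\bibitem[Donoho and Liu(1991)]{donoholiu} D.~L. Donoho and R.~C. Liu. Geometrizing
rates of convergence, II. \emph{Annals of Statistics}, 19, 1991.
\bibitem[Garivier and Kaufmann(2016)]{garivier} A.~Garivier and E.~Kaufmann. Optimal
best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem[Gassiat et~al.(2023)]{gkn} E.~Gassiat, I.~Kaddouri and Z.~Naulet.
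Clustering risk in non-parametric hidden Markov and i.i.d.\ models.
arXiv:2309.12238, 2023.
\bibitem[Goldenshluger et~al.(2015)]{gjn} A.~Goldenshluger, A.~Juditsky and
A.~Nemirovski. Hypothesis testing by convex optimization. \emph{Electronic Journal
of Statistics}, 9, 2015.
\bibitem[Henry et~al.(2014)]{henry} M.~Henry, Y.~Kitamura and B.~Salani\'e. Partial
identification of finite mixtures in econometric models. \emph{Quantitative
Economics}, 5:123--144, 2014.
\bibitem[Hoffman(1952)]{hoffman} A.~J. Hoffman. On approximate solutions of systems
of linear inequalities. \emph{Journal of Research of the National Bureau of
Standards}, 49, 1952.
\bibitem[Hsu et~al.(2012)]{hkz} D.~Hsu, S.~M. Kakade and T.~Zhang. A spectral
algorithm for learning hidden Markov models. \emph{Journal of Computer and System
Sciences}, 78, 2012.
\bibitem[Kaddouri and Ndaoud(2026)]{kn} I.~Kaddouri and M.~Ndaoud. Sharp and
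adaptive cluster recovery in slowly mixing Gaussian hidden Markov models.
arXiv:2610.09123, 2026.
\bibitem[Manski(2007)]{manski} C.~F. Manski. Minimax-regret treatment choice with
missing outcome data. \emph{Journal of Econometrics}, 139, 2007.
\bibitem[Mossel and Roch(2006)]{mosselroch} E.~Mossel and S.~Roch. Learning
nonsingular phylogenies and hidden Markov models. \emph{Annals of Applied
Probability}, 16, 2006.
\bibitem[Pham et~al.(2026)]{pham} T.~Pham, D.~Le, A.~Rinaldo and N.~Ho. The
statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680, 2026.
\bibitem[Singh(2026)]{singh} P.~Singh. Nous: Learning and certifying memory
decisions before source calibration. arXiv:2610.00094, 2026.
\bibitem[Steinhardt and Liang(2016)]{steinhardt} J.~Steinhardt and P.~Liang.
Unsupervised risk estimation using only conditional independence structure.
arXiv:1606.05313, 2016.
\end{thebibliography}

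\appendix

\section{Comparison Lemmas}\label{app:lemmas}
We write $\KL(\theta,\theta')$ for the Kullback--Leibler divergence between the laws
of one record. Every table satisfies $|J|\leq1$. Condition (C1) gives
$|w|\leq1/\kappa$ and $|W_f|\leq\E|f|/\kappa$, and it makes inversion Lipschitz on $\cJ$.

\subsection{Expansion in the Dependence Matrix}
\begin{lemma}\label{lem:expansion}
Let $\theta=(\nu,p,S)\in\cH_\ell$ and $\theta'=(\nu,p',S)$, where $p'\in\cP$ has
table $J'$. For any policy difference $\varphi=g-b$, put
$W^0_\varphi=\int\varphi\,w(x_m)^\top d\nu^m$. Then
\begin{gather}
 \KL(\theta,\theta')\leq C\bigl(\ell^2\|p'-J'w\|^2+\ell^4|J'-J|^2\bigr),\label{eq:kl}\\
 |W_\varphi-W^0_\varphi|\leq C\ell,\qquad |\Delta_\theta-\Delta^0_p|\leq C\ell,\label{eq:zero}\\
 |\Delta_{\theta'}-\Delta_\theta-\Delta^0_{p'-p}|\leq C\ell\|p'-p\|.\label{eq:lip}
\end{gather}
\end{lemma}
\begin{proof}
Since $B=J^{-\top}SJ^{-1}$ and $|J'-J|\leq\|p'-p\|$, we have $|B|,|B'|\leq C\ell$ and
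$|B'-B|\leq C\ell\|p'-p\|$. Expand the second product in \eqref{eq:density} and sum
over the states. The density of $(X_1,\ldots,X_{m+1})$ with respect to $\nu^{m+1}$ is
\begin{equation*}
 1+\sum_{t=1}^m w(x_t)^\top S\,w(x_{t+1})+\text{remainder}.
\end{equation*}
The remainder has a bounded number of monomials. Each contains at least two entries
of $B$, and its other factors are posterior probabilities. Replace factors one at a
time, and put $w'=J'^{-1}p'$. The two densities differ in $L^2(\nu^{m+1})$ by at most
$C\ell\|w'-w\|+C\ell^2\|p'-p\|$. Moreover,
\begin{equation*}
 \|w'-w\|\leq C\|p'-J'w\|,\qquad \|p'-p\|\leq\|p'-J'w\|+C|J'-J|.
\end{equation*}
Both densities exceed $1/2$ for $\ell\leq\ell_0$. Bounding $\KL$ by $\chi^2$ proves
\eqref{eq:kl}.

The same expansion gives
\begin{equation}\label{eq:split}
 W_\varphi=W^0_\varphi+\Xi_\varphi J^{-\top},\qquad
 \Delta_\theta=\Delta^0_p+\operatorname{tr}\Xi_\varphi .
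\end{equation}
Each entry of $\Xi_\varphi$ has a bounded number of terms. A term integrates an entry
of $\varphi$ against a product of the measures $p_k\nu$ and multiplies the result by
at least one entry of $B$. For any two models in $\cH_\ell$, even with different
$\nu$ and $S$, it follows that
\begin{equation}\label{eq:remainder}
 |\Xi_\varphi|\leq C\ell,\qquad
 |\Xi_\varphi-\Xi'_\varphi|\leq C\ell\sum_k\|p_k\nu-p'_k\nu'\|_{\rm TV}+C|B-B'|.
\end{equation}
These bounds give \eqref{eq:zero} and \eqref{eq:lip}.
\end{proof}

\subsection{Stability of the Anchor Table}
\begin{lemma}\label{lem:table}
For $J,J'\in\cJ$, we have $|J-J'|\leq C\max_y|G_y(J)-G_y(J')|$. On $\cH_\ell$, the
smallest singular value of $M$ is at least $c\ell$.
\end{lemma}
\begin{proof}
Let $\delta$ be the maximum. We may assume $\delta\leq c$. For $U=J'J^{-1}$,
\begin{equation*}
 J'[G_y(J)-G_y(J')]J'^\top=U\diag(Je_y)U^\top-\diag(UJe_y).
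\end{equation*}
The right side is linear in $Je_y$. Each $e_k$ is a combination of these vectors with
bounded coefficients. Every column $u$ of $U$ therefore satisfies
$|uu^\top-\diag(u)|\leq C\delta$. The diagonal entries put each coordinate of $u$
within $C\delta$ of zero or one. The other entries allow at most one coordinate near
one. Hence $|U-\Sigma|\leq C\delta$ for a zero--one matrix $\Sigma$ with at most one
nonzero entry in each column. The singular values of $U$ are at least $\kappa$, so
$\Sigma$ is invertible and is a permutation matrix. Now
$|J'-\Sigma J|\leq C\delta<\kappa$, and (C2) forces $\Sigma=I$.

For the second claim, take any vector $u$. Since $q^\top u=\one^\top Mu$, both
$|q^\top u|$ and $|Su|$ are at most $C|Mu|$. The kernel of $S$ is spanned by $\one$,
so $|Su|\geq\kappa\ell|\Pi u|$. The identity $u=\Pi u+(q^\top u-q^\top\Pi u)\one$
then gives $|u|\leq C|Mu|/\ell$.
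\end{proof}

\subsection{A Testing Inequality}
Suppose an event determined by $n$ records and independent randomization has
probability at least $\xi$ under $\theta$ and at most $\alpha\leq\xi/2$ under
$\theta'$. Data processing gives
\begin{equation}\label{eq:testing}
 n\KL(\theta,\theta')\geq\xi\log(\xi/\alpha)-\xi+\alpha\geq c_\xi L .
\end{equation}
For the last step, the middle expression is positive on $(0,\xi/2]$, and its ratio
to $L$ tends to $\xi$ as $\alpha\to0$. We use $\xi=1/2$ unless stated otherwise.

\section{Proof of the Certificate Guarantees}\label{app:certificate}
\subsection{Concentration}
For large $C_0$, the following bounds hold together with probability at least
$1-\alpha$, for all $y$, $\varphi\in\Phi$ and $\Lambda\in\cW$:
\begin{gather*}
 |\hat q-q|,\ |\hat M-M|,\ |\hat T_y-T_y|,\ |\hat N_\varphi-N_\varphi|\leq\epsilon,\\
 |\hat N_\Lambda-N_\Lambda|\leq\epsilon(\|\Lambda\|+\epsilon),\qquad
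 \bigl|\|\Lambda\|_n-\|\Lambda\|\bigr|\leq\epsilon .
\end{gather*}
The first line follows from Hoeffding's inequality and extends to the convex hull of
$\Phi$ by linearity. For finite $\cW$, apply Bernstein's inequality to the entries of
$\Lambda e_{Y_{m+1}}^\top$ and to $|\Lambda|^2$. These variables are bounded by $K$
and have variance at most $K\|\Lambda\|^2$. The norm bound follows because
$|s^2-t^2|\leq\delta t+\delta^2$ implies $|s-t|\leq2\delta$ for $s,t\geq0$.

For finite $\cX$ we use Theorem~I.3 of \citet{agrawal}. It states that the empirical
law $\hat P$ of $n$ iid draws from a law $P$ on $k$ points satisfies
$\E\exp(t\KL(\hat P,P))\leq(1-t/n)^{-(k-1)}$ for $0\leq t<n$. Apply it to
$(X_m,Y_{m+1})$ with $t=n/2$. With probability at least $1-\alpha/2$,
\begin{equation}\label{eq:hellinger}
 h^2:=\sum\bigl(\sqrt{\hat P}-\sqrt P\bigr)^2\leq\KL(\hat P,P)\leq C(|\cX|+L)/n .
\end{equation}
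Let $|f|\leq1$ be any function of this pair. By the triangle inequality, its
$L^2(\hat P)$ and $L^2(P)$ norms differ by at most $h$. By Cauchy--Schwarz, its two
means differ by at most $h(2\|f\|_{L^2(P)}+h)$. This gives the second line for all
witnesses at once.

\subsection{Coverage}
Work on this event, and suppose $\hat\sigma>0$. By \eqref{eq:bridge},
\begin{equation*}
 \hat W_f-W_f=[\hat N_f-N_f+W_f(M-\hat M)]\hat M^{-1}.
\end{equation*}
This identity does not require $M$ to be invertible. By \eqref{eq:triple},
$|\hat T_y-\hat MG_y(J)\hat M|\leq C\epsilon$. The criterion defining $\hat J$ is thus
at most $C\epsilon/\hat\sigma^2$ at $J$, and hence also at $\hat J$. Using
Lemma~\ref{lem:table}, we obtain for large $C_1$
\begin{equation}\label{eq:errors}
 |\hat W_\varphi-W_\varphi|\leq\frac{C_1\epsilon}{\hat\sigma},\quad
 |\hat W_\Lambda-W_\Lambda|\leq\frac{C_1\epsilon(\|\Lambda\|_n+\epsilon)}{\hat\sigma},\quad
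 |\hat J-J|\leq\frac{C_1\epsilon}{\hat\sigma^2}.
\end{equation}
Since $|J|\leq1$ and $\ip J{W_\Lambda}\geq0$, the true table lies in $\hat\cF$.
Evaluating \eqref{eq:certificate} at $J$ proves part (a).

\subsection{Localization}
If $\epsilon\leq c\ell$, Lemma~\ref{lem:table} gives $\hat\sigma\geq c\ell$. A table
$J'\in\hat\cF$ has anchor marginal within $2\epsilon$ of $q$. By (C3), some
$J''\in\cJ_q$ satisfies $|J''-J'|\leq2\epsilon/\kappa$. Replacing $J'$ by $J''$ changes
the inner product with $W_\Lambda$ by at most $C\epsilon\|\Lambda\|$, and that with
$W_\varphi$ by at most $C\epsilon$. The constraints defining $\hat\cF$ and
\eqref{eq:errors} now prove part (b).\hfill$\blacksquare$

\section{Proof of the Pointwise Theorem}\label{app:pointwise}
Let $J^*$ attain \eqref{eq:information}, and put $v=v(J^*)$ and $d=\Delta(J^*)_+$.
Each of $\ell^2|J^*-J|$, $\ell v$ and $\ell d$ is at most $\sqrt\cI$. Since
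$\Delta>0$, we have $\cI>0$. Taking $J'=J$ shows that $\cI\leq\ell^2$.

\subsection{One Witness Suffices}
The function $\Lambda=\kappa(J^*w)_-$ is a witness with $\|\Lambda\|=\kappa v$ and
$\ip{J^*}{W_\Lambda}=-\kappa v^2$. The objective in \eqref{eq:information} is
differentiable, and the gradient of $v(\cdot)^2$ at $J^*$ is $-2W_\Lambda/\kappa$.
The derivative from $J^*$ toward any $J''\in\cJ_q$ is nonnegative. Rearranged, this says
\begin{equation}\label{eq:optimality}
 \ell^2d\,\Delta(J'')\geq\cI-\ell^4\ip{J^*-J}{J''-J}
   +\kappa^{-1}\ell^2\ip{J''}{W_\Lambda}.
\end{equation}

Run the certificate with $\Phi=\{g-b\}$. Take $\cW=\{\Lambda\}$, or take all witnesses
for the model-independent test on finite $\cX$. The sample sizes in part (a) ensure
$\epsilon\leq c\sqrt\cI\leq c\ell$. Let $J''$ be the table that
Proposition~\ref{prop:certificate} associates with the minimizer in
\eqref{eq:certificate}. Substituting \eqref{eq:local} into \eqref{eq:optimality} gives
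\begin{equation*}
 \ell^2d\,\Delta(J'')\geq\cI-C\epsilon\sqrt\cI-C\epsilon^2\geq\cI/2 .
\end{equation*}
Therefore $\ell\Delta(J'')\geq\sqrt\cI/2$ and
$\ell\underline\Delta(g-b)\geq\sqrt\cI/2-C\epsilon>0$. The test accepts with
probability at least $1-\alpha$. It is valid by Proposition~\ref{prop:certificate}(a).

\subsection{Construction of a Nearby Null Model}
We first turn $J^*w$ into a posterior map with table $J^*$. The entries of $J^*w$ sum
to one. Its normalized positive part $p^1=(J^*w)_+/\one^\top(J^*w)_+$ therefore
satisfies $\|p^1-J^*w\|\leq Cv$. Since $\int J^*we_y^\top d\nu=J^*$, the table $J^1$
of $p^1$ satisfies $|J^1-J^*|\leq Cv$. Put $s=\min\{1,|J^1-J^*|/\kappa\}$ and
\begin{equation*}
 p^2(x)=(1-s)p^1(x)+[J^*-(1-s)J^1]e_{y(x)}/q_{y(x)}.
\end{equation*}
The matrix in brackets equals $sJ^*+(1-s)(J^*-J^1)$. It is nonnegative by (C1), and
its column sums are $sq$. Thus $p^2$ is a posterior map with table $J^*$. Also
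$|p^2-p^1|\leq2s$, so $\|p^2-J^*w\|\leq Cv$.

Let $\theta^2=(\nu,p^2,S)$. By \eqref{eq:lip} and then \eqref{eq:zero},
\begin{align*}
 \Delta_{\theta^2}&\leq\Delta+\ip{J^*-J}{W^0_{g-b}}+C(v+\ell|J^*-J|)\\
 &\leq\Delta(J^*)+C(v+\ell|J^*-J|).
\end{align*}
Hence $\delta:=(\Delta_{\theta^2})_+\leq C\sqrt\cI/\ell$.

We next remove this remaining gain. Let $p^-$ be given by contestability, and put
$p'=(1-t)p^2+tp^-$. Its table $J'$ lies in $\cJ_q$ by convexity. For
$\theta'=(\nu,p',S)$, apply \eqref{eq:lip} and \eqref{eq:zero} at $\theta^2$. Since
$\ell\leq c\gamma$,
\begin{equation*}
 \Delta_{\theta'}\leq\Delta_{\theta^2}+t(\Delta^0_{p^-}-\Delta^0_{p^2})+C\ell t
 \leq(1-t)\delta-t\gamma/2 .
\end{equation*}
The choice $t=\delta/(\delta+\gamma/2)\leq2\delta/\gamma$ makes $\Delta_{\theta'}\leq0$.
We have $\|p'-J'w\|\leq C(v+t)$ and $|J'-J|\leq|J^*-J|+2t$. Equation~\eqref{eq:kl}
gives $\KL(\theta,\theta')\leq C\cI/\gamma^2$. Applying \eqref{eq:testing} to the
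acceptance event proves part (b).

\subsection{The Simplified Rate}
Evaluating \eqref{eq:information} at a table attaining $\rho$ gives
$\cI\leq4\ell^4+\ell^2\rho^2$. Clearly $\cI\geq\ell^2\rho^2/2$. Finally,
$\Delta\leq d+C|J^*-J|$ gives $\cI\geq c\ell^4\Delta^2$. These three bounds prove
\eqref{eq:simple}.\hfill$\blacksquare$

\section{Proof of the Task Thresholds}\label{app:threshold}
\subsection{Upper Bounds}
Use all witnesses, and let $\Phi$ contain all differences of deterministic policies.
Its convex hull contains every policy difference, and $\epsilon^2=O(L/n)$. Decline if
$\hat\sigma=0$ or $\hat\cF$ is empty. Otherwise bound the loss of an answer by
\begin{equation*}
 -\underline\Delta(g-b),\qquad \sup_h[-\underline\Delta(g-h)],\qquad\text{or}\qquad
 \max_{J'\in\hat\cF}|\tilde J-J'|,
\end{equation*}
according to the task. Return any answer whose bound is below $\tau$, and decline if
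there is none. Proposition~\ref{prop:certificate}(a) shows that this procedure is valid.

Suppose $\epsilon\leq c\ell$, and consider any table $J''$ from part (b) of that
proposition. Taking $\Lambda=\kappa(J''w)_-$ in \eqref{eq:local} gives
$\ell v(J'')^2\leq C\epsilon(v(J'')+\epsilon)$, so $v(J'')\leq C\epsilon/\ell$. The
continuous function $v$ does not depend on $\ell$, and its zero set in the compact
slice is $\cF$. Thus $\dist(J'',\cF)$ is uniformly small when $\epsilon/\ell$ is
small. Also, $|J''-J|$ is small when $\epsilon/\ell^2$ is small.

Let $\mathcal S$ be $\cF$ or $\{J\}$, and take an answer attaining $V(\mathcal S)$. By
Proposition~\ref{prop:certificate}(b) and \eqref{eq:zero}, its loss bound is at most
\begin{equation*}
 V(\mathcal S)+C\Bigl(\sup_{J''}\dist(J'',\mathcal S)+\ell+\epsilon/\ell\Bigr).
\end{equation*}
If $V(\mathcal S)<\tau$ and $\ell$ is small, this is below $\tau$ with
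$O(L\ell^{-2})$ or $O(L\ell^{-4})$ records, respectively.

\subsection{Lower Bounds}
Let $\mathcal S$ be $\cP$ or $\cF$, and suppose $\delta=V(\mathcal S)-\tau>0$. Take a
valid procedure that answers with probability at least $1-\alpha$ at $\theta_\ell$. The
answers form a convex set, so its mean answer at $\theta_\ell$, conditional on
answering, is itself an answer. Choose $p'\in\mathcal S$ at which this mean answer has
$\mathrm{loss}^0\geq V(\mathcal S)$, and put $\theta'=(\nu,p',S_\ell)$.

By \eqref{eq:zero}, losses at $\theta'$ differ from $\mathrm{loss}^0_{p'}$ by at most
$C\ell\leq\delta/2$. All four losses are convex in the answer. With data from
$\theta_\ell$, the conditional mean of the loss at $\theta'$ is therefore at least
$\tau+\delta/2$. A loss exceeds $\tau$ by at most $3$. Hence the procedure returns an
answer that is wrong for $\theta'$ with probability at least $(3/4)(\delta/6)=\delta/8$.
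Under $\theta'$ this event has probability at most $\alpha$. For $\alpha\leq\delta/16$,
\eqref{eq:testing} gives $n\KL(\theta_\ell,\theta')\geq c_{\delta/8}L$. By \eqref{eq:kl},
the divergence is $O(\ell^2)$ on $\cP$ and $O(\ell^4)$ on $\cF$.

For certification and improvement, the loss is affine in each argument on compact
convex sets. The minimax theorem then gives one $p'\in\mathcal S$ at which every
answer has $\mathrm{loss}^0\geq V(\mathcal S)$. Every answer is wrong for the resulting
$\theta'$, so \eqref{eq:testing} applies for all $\alpha\leq1/4$. The same exchange of
minimum and maximum gives the improvement entry in Table~\ref{tab:tasks}.\hfill$\blacksquare$

\subsection{Calculations for the Parity Example}\label{app:example}
The rival table $(\mu,a)$ implies posterior mean $\mu+4a\eta(x)$. It is compatible when
$|\mu|+4a(5/8+\zeta)\leq1$. The implied gains of $\chi$ over the anchor and over the
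constant policy are
\begin{equation*}
 2a(1/8+\zeta)\qquad\text{and}\qquad 2a(3/8+\zeta)-\mu/2 .
\end{equation*}
Under posterior mean $x_1/4-3\chi/8$, the gains are $-5/16$ and $-3/16$. Both revisions
are therefore $1/16$-contestable, and both true gains are at least $1/16$.

For the first comparison, $\rho\geq1/16$. For the second, the event $\eta=5/8+\zeta$
has mass $1/4$, so $4v(J')\geq\mu+4a(5/8+\zeta)-1$. Thus
\begin{equation*}
 4v(J')+2\Delta(J')\geq4a(1+2\zeta)-1\geq2\zeta .
\end{equation*}
The table $(3/8-\zeta,1/4)$ is compatible and has gain $\zeta$. Hence
$\zeta/2\leq\rho\leq\zeta$, and \eqref{eq:simple} gives the first two claims.

Now let $\zeta=0$. The compatible tables $(\pm3/8,1/4)$ both have Bayes accuracy $3/4$.
Their midpoint has Bayes accuracy $11/16$, so every policy has regret at least $1/16$
at one of them. On $\cF$, the regret of $\chi$ is $(|\mu|-a/2)_+/4\leq1/16$. Therefore
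$V(\cF)=1/16$. The posterior means $x_1/4\pm3\chi/4$ have Bayes accuracy $7/8$, and their
midpoint has $5/8$. Thus $V(\cP)\geq1/4$, and Theorem~\ref{thm:threshold} gives the
third claim.

\section{Proof of the Minimax Rates}\label{app:minimax}
\subsection{Properties of the Modulus}
Moving $J'$ toward $J$ scales $\dist(\Pi J',\mathbb R\,\Pi J)$ linearly. Hence
$\omega(\lambda r)\leq\lambda\omega(r)$ for $\lambda\geq1$. Also $\omega(r)\leq r$. We
claim that, for $J''\in\cJ_q$ and any policy difference $\varphi$,
\begin{equation}\label{eq:angle}
 \ip J{W_\varphi}\leq C\ip{J''}{W_\varphi}_++C\,\omega(|J''-J|).
\end{equation}
Write $\Pi J''=s\Pi J+E$ with $|E|\leq\omega(|J''-J|)$. The claim is immediate if
$|E|>\kappa/2$, so suppose otherwise. By (C1), $|\Pi J'|\geq\kappa$ on $\cJ$. If $s<0$,
the table $(J''+|s|J)/(1+|s|)$ would violate this bound. Thus $s\geq0$, and
$\kappa\leq s+|E|$ gives $s\geq\kappa/2$. Since $\one^\top\varphi=0$, we have
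$W_\varphi=\Pi W_\varphi$. Therefore
$s\ip J{W_\varphi}=\ip{J''}{W_\varphi}-\ip E{W_\varphi}$, which proves \eqref{eq:angle}.

\subsection{Upper Bounds for Certification and Calibration}
Use $\Phi=\{g-b\}$ and no witnesses, so $\epsilon\asymp\sqrt{L/n}$. Both bounds are
trivial if $\epsilon>c\ell$. Otherwise \eqref{eq:errors} gives $R_{\rm cal}\leq Cr_n$. If
the test declines on the event of Proposition~\ref{prop:certificate}, then
$\ip{J''}{W_{g-b}}\leq C\epsilon/\ell$ for a table with $|J''-J|\leq Cr_n$. By
\eqref{eq:angle}, this forces $\Delta\leq C[\epsilon/\ell+\omega(r_n)]$.

\subsection{Upper Bound for Learning}
Put $\epsilon=C\sqrt{L/n}$ and $\epsilon_D=C\sqrt{(D+L)/n}$. Select any
$\theta'\in\cH_\ell$ whose $q,M,T_y$ are within $\epsilon$ of their empirical versions
and whose law of $(X_m,Y_{m+1})$ is within $\epsilon_D$ of the empirical law in total
variation. Return its Bayes policy $\hat g$, or any policy if no such model exists. By
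Hoeffding's inequality and \eqref{eq:hellinger}, the true model qualifies with
probability at least $1-\alpha$. We work on that event.

Equation~\eqref{eq:triple} gives $|M[G_y(J)-G_y(J')]M|\leq C\epsilon$.
Lemma~\ref{lem:table} then gives $|J-J'|\leq C\epsilon/\ell^2$. Since
$|S-S'|\leq C\epsilon$, we obtain $|B-B'|\leq C\epsilon/\ell$. By \eqref{eq:bridge}, the
pair law at $x$ is the vector $\nu(x)M^\top w(x)$. Consequently,
\begin{equation*}
 \sum_x|\nu-\nu'|\leq C\epsilon_D,\qquad
 \sum_x|\nu w-\nu'w'|\leq C\epsilon_D/\ell,\qquad
 \sum_x|\nu p-\nu'p'|\leq C\epsilon_D/\ell^2 .
\end{equation*}
The first two bounds change $W^0_\varphi$ by at most $C\epsilon_D/\ell$. By
\eqref{eq:remainder}, the term $\Xi_\varphi J^{-\top}$ in \eqref{eq:split} changes by at
most the same order. Hence $|W_\varphi-W'_\varphi|\leq C\epsilon_D/\ell$ for every policy
difference.

Let $g^*$ be the true Bayes policy and take $\varphi=g^*-\hat g$. Then
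$\ip{J'}{W'_\varphi}\leq0$. By (C3), some $J''\in\cJ_q$ lies within $C\epsilon$ of $J'$.
It satisfies $\ip{J''}{W_\varphi}\leq C\epsilon_D/\ell$ and $|J''-J|\leq Cr_n$.
Equation~\eqref{eq:angle} gives $\Reg(\hat g)\leq C[\epsilon_D/\ell+\omega(r_n)]$. Regret
is also at most one.

\subsection{Probe Models}
All lower bounds use $S=\ell\Pi$. Given $J\in\cJ$, spread mass $\kappa/4$ equally over
some probe symbols $(1,i)$, $i<D$, with prescribed posteriors. Give the symbol
$x^0=(2,1)$ mass $\kappa/4$ and posterior $\pi$. Put the rest of column $y$ of $J$ on the
symbol $(y,D)$. By (C1), these last symbols have posterior entries at least $3\kappa/4$.
Since $\pi^\top B=0$, equation~\eqref{eq:density} gives exactly
\begin{equation}\label{eq:probe}
 \Prob\{H=(x^0,\ldots,x^0,x),\,Z_m=k\}=(\kappa/4)^{m-1}\nu(x)p_k(x).
\end{equation}

We use the following two-point principle. Suppose that two such models share $\nu$ and
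satisfy $n\KL<c_{1/2}L$. Suppose also that, at a probe $x$ of mass at least $\kappa/8$,
state $i$ leads every other state by $t$ in the first model and state $j\ne i$ does so in
the second. Then $R_{\rm learn},R_{\rm cert}\geq ct$.

Indeed, by \eqref{eq:probe}, a policy with regret below $ct$ puts more than half its mass
on the leading state at $(x^0,\ldots,x^0,x)$. A learner with this guarantee would
contradict \eqref{eq:testing}. For certification, let $g$ and $b$ differ only at that
history, where they predict $i$ and $j$. The gain is at least $ct$ in the first model and
negative in the second, so \eqref{eq:testing} applies again.

\subsection{The Quadratic Term}
Use $2d$ probes with posteriors $[\one\pm ts_i(e_1-e_2)]/K$, where $s\in\{-1,1\}^d$ and
$t\leq1$. Neither $\nu$ nor $J$ depends on $s$. By \eqref{eq:kl}, changing one sign gives
$\KL\leq C\ell^2t^2/d$. With $d=1$ and $t=\min\{1,c\sqrt{L/n}/\ell\}$, the two-point
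principle gives the terms involving $L/(n\ell^2)$.

For the alphabet term, take $d=\lfloor(D-1)/2\rfloor$ and $t=\min\{1,c\sqrt{d/n}/\ell\}$.
By Pinsker's inequality, neighboring sample laws have total variation distance at most
$1/10$. Decode $s_i$ by comparing $g_1$ and $g_2$ at the history in \eqref{eq:probe} that
ends with the first probe of pair $i$. Each wrong sign contributes regret at least $ct/d$.
Under the uniform prior on $s$, each sign is wrong with probability at least $0.45$. At
least one tenth of the signs are then wrong with probability at least $0.35/0.9>1/4$.
Hence $R_{\rm learn}\geq ct$.

\subsection{The Quartic Term}
Assume $\omega(r_n)>0$, and let $(J,\tilde J)$ attain it. For a small constant $c_1$, put
$J'=J+c_1(\tilde J-J)$ and $E=J'J^{-1}-I$. Then $\one^\top E=0$, $|E|\leq2c_1/\kappa$ and
$\Pi J'=(\Pi+E)J$. Since $|J|\leq1$,
\begin{equation*}
 \dist(E,\mathbb R\,\Pi)\geq\dist(\Pi J',\mathbb R\,\Pi J)=c_1\omega(r_n).
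\end{equation*}

We next find a posterior at which $E$ breaks a tie. Let $\mathcal T_{ij}$ contain the
probability vectors $u$ with all entries at least $1/(4K)$, with $u_i=u_j$, and with
$u_i\geq u_k+1/(4K)$ for $k\ne i,j$. This set contains a neighborhood of
$(\one+e_i+e_j)/(K+2)$ in $\{u_i=u_j,\ \one^\top u=1\}$, so it spans $(e_i-e_j)^\perp$. On
matrices with zero column sums, consider the seminorm
\begin{equation*}
 \max_{i\ne j}\ \max_{u\in\mathcal T_{ij}}|(e_i-e_j)^\top Eu| .
\end{equation*}
If it vanishes, every $e_i-e_j$ is an eigenvector of $E^\top$. The identity
$(e_i-e_j)+(e_j-e_k)=e_i-e_k$ forces all their eigenvalues to agree. Together with
$E^\top\one=0$, this gives $E\in\mathbb R\,\Pi$. The seminorm also vanishes on $\Pi$.
Equivalence of norms on the quotient space therefore supplies $i$, $j$ and
$u\in\mathcal T_{ij}$ with
\begin{equation*}
 t:=(e_i-e_j)^\top Eu\geq c\,c_1\omega(r_n).
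\end{equation*}

Build the probe model for $J$ with one probe, whose posterior is $u-t(e_i-e_j)/4$. Here
$t\leq2|E|$. For small $c_1$, all posterior entries of this model are bounded below by a
constant independent of $c_1$. Hence $p'=J'w=(I+E)p$ is also a posterior map. It satisfies
$p'(x^0)=J'\one$, so \eqref{eq:probe} holds in both models. At the probe, state $j$ leads
by $t/2$ under $p$. Under $p'$, state $i$ leads state $j$ by
\begin{equation*}
 t/2-(t/4)(e_i-e_j)^\top E(e_i-e_j)\geq t/4 ,
\end{equation*}
and it leads the other states by at least $1/(8K)\geq t/4$. Equation~\eqref{eq:kl} gives
$n\KL\leq Cc_1^2n\ell^4r_n^2=Cc_1^2L$. For small $c_1$, the two-point principle yields
$R_{\rm learn},R_{\rm cert}\geq c\,\omega(r_n)$.

For calibration, choose $J,J'$ in one slice at distance $c\min\{d_\cJ,r_n\}$. Let the
reports contain only the anchor, so $w=e_y/q_y$ and $J'w$ is a posterior map. Equations
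\eqref{eq:kl} and \eqref{eq:testing} show that no estimator has error below $|J-J'|/2$
with probability $1-\alpha$ in both models.

The final assertions of the theorem follow from these rates. If $\omega\not\equiv0$, then
$\omega(1)>0$, and a tolerance below $c\,\omega(1)$ requires $r_n<1$. The bound
$\omega(r)\leq r$ gives the matching quartic upper rate.\hfill$\blacksquare$

\end{document}
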